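# A short proof of the optimality conditions for state constrained control problems with states of low regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schiela derived first order optimality conditions for convex state constrained control problems in which a Slater condition holds only in a subspace of regular states. We give a short proof of his theorem under the same hypotheses, including its version without a density condition. The multipliers are first obtained as merely linear functionals, by one application of the Hahn-Banach theorem. Baire's theorem and the Slater condition then show that they are continuous. The proof needs no transformation of the problem and no subdifferential calculus.

**AMS MSC 2020:** 49K20, 49K27

**Keywords:** optimal control, state constraints, optimality conditions, automatic continuity

## 1 Introduction

The classical multiplier theory for pointwise state constraints [4, 5, 1] requires that all controls produce continuous states. The constraint set then has interior points in the state space, and a separation argument yields a measure as multiplier. This requirement fails in basic situations, such as Neumann boundary control with $L_2$-controls in three space dimensions.

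Schiela [10], extending his report [9], treated convex problems of this kind. He assumes a Slater condition in a space $Y_\infty$ of regular states only, together with a condition that links regular and admissible controls and a closed range condition on the differential operator. If the regular controls are dense, he obtains an optimality system with an adjoint state and a multiplier in the dual of $\tilde Y=\operatorname{ran}S+Y_\infty$, where $S$ is the control-to-state map. His proof moves the problem to an auxiliary space, applies the sum rule of Rockafellar [8] and Robinson [7] three times, and then transforms back. We are not aware of another approach to this theorem in the literature.

This note gives a shorter proof, which treats existence and continuity of the multipliers separately. Existence is a matter of linear algebra and convexity. The hypotheses make a certain convex subset of $\tilde Y$ absorbing, and the Hahn-Banach theorem then yields a single inequality, (8) below. The subgradient condition and both variational inequalities are special cases of (8). Further special cases bound the multipliers from above on sets that are large enough to force continuity. Apart from the Hahn-Banach theorem we use only Baire's theorem, the closed graph theorem, and weak compactness in reflexive spaces.

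The setting, the space $\tilde Y$ and the two theorems are Schiela's. The techniques are classical, and Section 5.1 lists their sources. Our contribution is the direct argument that combines them.

## 2 The Abstract Control Problem

We consider

$$\min_{(u,y)\in U\times Y} j(u,y)\quad\text{s.t.}\quad Ay=Bu,\quad u\in\mathcal U,\quad y\in\mathcal Y. \tag{P}$$

The frameworks and assumptions below are those of [10], with the same numbers. The two frameworks are always in force. All spaces are real, and $\langle\cdot,\cdot\rangle$ denotes the evaluation of a linear functional, continuous or not.

**Framework 2.1.** (Full framework) $U$ and $Y$ are normed spaces, $R$ is a linear space, and $Z:=U\times Y$.

(i) $A:Y\supset\operatorname{dom}A\to R$ is linear and injective.

(ii) $B:U\to R$ is linear.

(iii) $S:U\to Y$ is continuous, takes values in $\operatorname{dom}A$, and satisfies $AS=B$.

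(iv) $j:Z\to\mathbb R$, $\mathcal U\subset U$, and $\mathcal Y\subset Y$.

Since $A$ is injective, $S$ is linear and the state equation is equivalent to $y=Su$. With $Gu:=(u,Su)$, the feasible set is

$$\mathcal Z=\{Gu: u\in\mathcal U,\ Su\in\mathcal Y\}.$$

**Framework 2.2.** (Restricted framework) $U_\infty\subset U$, $Y_\infty\subset Y$ and $R_\infty\subset R$ are linear subspaces.

(i) $Y_\infty$ and $R_\infty$ carry norms of their own, and the inclusion $Y_\infty\hookrightarrow Y$ is continuous.

(ii) $A_\infty:Y_\infty\supset\operatorname{dom}A_\infty\to R_\infty$ is the restriction of $A$ to a subspace of $Y_\infty\cap\operatorname{dom}A$.

(iii) $SU_\infty\subset\operatorname{dom}A_\infty$.

In particular, $A_\infty$ is injective and

$$Bu=A_\infty Su\in R_\infty\qquad\forall u\in U_\infty. \tag{1}$$

**Assumption 2.3.** (Convexity and closedness)

(i) $U$ and $Y$ are reflexive, and hence complete.

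(ii) $\mathcal U$ and $\mathcal Y$ are closed and convex, and $\mathcal Z\ne\emptyset$.

(iii) $j$ is convex, lower semi-continuous, and coercive on $\mathcal Z$.

**Assumption 2.4.** (Slater condition in the restricted framework)

(i) $Y_\infty$ is complete.

(ii) There are $\tau>0$ and $\breve z=(\breve u,\breve y)\in\mathcal Z\cap(U_\infty\times Y_\infty)$ such that $\breve y+w\in\mathcal Y$ whenever $w\in Y_\infty$ and $\|w\|_{Y_\infty}\le\tau$.

(iii) Each $u\in U$ can be written as $u=\lambda(u_\infty+u_{ad})$ with $\lambda>0$, $u_\infty\in U_\infty$, $u_{ad}\in\mathcal U$.

**Assumption 2.5.** $Y_\infty$ and $R_\infty$ are complete, and $A_\infty$ is a closed, densely defined operator with closed range.

## 3 Main results

### 3.1 The sum space

**Definition 3.1.** Let $\tilde Y:=\operatorname{ran}S+Y_\infty\subset Y$ and $\tilde{\mathcal Y}:=\mathcal Y\cap\tilde Y$, and set

$$\|y\|_{\tilde Y}:=\inf\{\|v\|_U+\|w\|_{Y_\infty}: v\in U,\ w\in Y_\infty,\ y=Sv+w\}. \tag{2}$$

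We write $\tilde S$ for $S$ regarded as a map $U\to\tilde Y$.

**Proposition 3.2.**

*(i) Formula (2) defines a norm. The map $\tilde S$ and the inclusions $Y_\infty\hookrightarrow\tilde Y\hookrightarrow Y$ are continuous.*

*(ii) A linear functional $\ell$ on $\tilde Y$ is continuous if $\ell\circ S$ is continuous on $U$ and $\ell|_{Y_\infty}$ is continuous on $Y_\infty$.*

*(iii) If $U_\infty$ is dense in $U$ and $\operatorname{dom}A_\infty$ is dense in $Y_\infty$, then $\operatorname{dom}A_\infty$ is dense in $\tilde Y$.*

*Proof.* The map $Q(v,w):=Sv+w$ is continuous from $U\times Y_\infty$ to $Y$. So its kernel is closed, and (2) is the quotient norm on its range. Hence $Q$ is a continuous surjection onto $\tilde Y$, and a linear map on $\tilde Y$ is continuous exactly when its composition with $Q$ is. This gives (i) and (ii). For (iii), note that $Q$ maps the dense set $U_\infty\times\operatorname{dom}A_\infty$ into $\operatorname{dom}A_\infty$. □

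Under the hypotheses of (iii), the operators

$$\tilde A:\tilde Y\supset\operatorname{dom}A_\infty\to R_\infty,\quad y\mapsto A_\infty y,\qquad\qquad \tilde B:U\supset U_\infty\to R_\infty,\quad u\mapsto Bu$$

are densely defined, so they have adjoints (cf. Appendix A).

### 3.2 First order optimality conditions

The following is the main theorem of [10], where it is Theorem 3.4. We write restrictions of functionals in place of the adjoint embeddings used there.

**Theorem 3.3.** *Let Assumptions 2.3–2.5 hold and let $U_\infty$ be dense in $U$. A point $z_{opt}=(u_{opt},y_{opt})\in Z$ minimizes (P) if and only if $z_{opt}\in\mathcal Z$ and there are $j^*\in Z^*$, $u^*\in U^*$, $y^*\in\tilde Y^*$ and $p\in\operatorname{dom}\tilde A^*\cap\operatorname{dom}\tilde B^*\subset R_\infty^*$ with*

$$j_y^*|_{\tilde Y}+y^*+\tilde A^*p=0\quad\text{in }\tilde Y^*, \tag{3}$$

$$j_u^*+u^*-\tilde B^*p=0\quad\text{in }U^*, \tag{4}$$

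$$\langle y^*,y-y_{opt}\rangle\le0\quad\forall y\in\tilde{\mathcal Y}, \tag{5}$$

$$\langle u^*,u-u_{opt}\rangle\le0\quad\forall u\in\mathcal U, \tag{6}$$

$$j^*=(j_u^*,j_y^*)\in\partial j(z_{opt}). \tag{7}$$

*Proof.* We deduce this from Theorem 4.4 below, which has (11)–(13) in place of (3)–(4). Let $a^*\in\tilde Y^*$ and $p\in R_\infty^*$. By the definition of the adjoint, (13) says precisely that $p\in\operatorname{dom}\tilde A^*$ and $\tilde A^*p=a^*$. In that case (1) gives $\langle p,Bu\rangle=\langle a^*,Su\rangle$ for all $u\in U_\infty$, that is, $p\in\operatorname{dom}\tilde B^*$ and $\tilde B^*p=\tilde S^*a^*$. So the substitution $a^*=\tilde A^*p$ turns each system into the other. □

## 4 Proof of the main results

We construct linear multipliers in Section 4.1, prove their continuity in Section 4.2, and read off the optimality system in Section 4.3. A subset $D$ of a linear space is called *absorbing* if for every $x$ in that space there is $t>0$ with $tx\in D$. We use the bounded, closed and convex set

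$$\mathcal U_1:=\{u\in\mathcal U:\|u-\breve u\|_U\le1\}.$$

### 4.1 Algebraic multipliers

**Lemma 4.1.** *Under Assumptions 2.3 and 2.4, the set $\tilde{\mathcal Y}-S\mathcal U_1$ is absorbing in $\tilde Y$.*

*Proof.* Let $\eta=Sv+w$ with $v\in U$ and $w\in Y_\infty$. Write $-v=\lambda(u_\infty+u_{ad})$ as in Assumption 2.4(iii), and put $w':=w-\lambda(Su_\infty+\breve y)\in Y_\infty$. Since $\breve y=S\breve u$,

$$t\eta=(\breve y+tw')-S\big(\breve u+t\lambda(u_{ad}-\breve u)\big).$$

For small $t>0$, the first bracket lies in $\tilde{\mathcal Y}$ by the Slater condition, and the second lies in $\mathcal U_1$ by convexity. □

**Proposition 4.2.** *Let Assumptions 2.3 and 2.4 hold and let $z_{opt}$ minimize (P). Then there are linear functionals $j^*$ on $Z$ and $y^*$ on $\tilde Y$ such that*

$$\langle j^*,z-Gu\rangle+\langle y^*,y-Su\rangle\le j(z)-j(z_{opt})\qquad\forall (z,u,y)\in Z\times\mathcal U\times\tilde{\mathcal Y}. \tag{8}$$

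*Proof.* For $m=(z,u,y)$ in the convex set $M:=Z\times\mathcal U\times\tilde{\mathcal Y}$ put

$$Lm:=(z-Gu,\ y-Su),\qquad f(m):=j(z)-j(z_{opt}).$$

Then $L$ is linear and $f$ is convex. For $x\in Z\times\tilde Y$ define

$$q(x):=\inf\{\lambda f(m):\lambda>0,\ m\in M,\ \lambda Lm=x\}.$$

We check that $q$ is real valued and sublinear.

- $q<+\infty$. Given $x=(\zeta,\eta)$, write $t\eta=y-Su$ by Lemma 4.1, and take $z=Gu+t\zeta$ and $\lambda=1/t$.
- $q(0)\ge0$. If $Lm=0$, then $z=Gu$ is feasible, so $f(m)\ge0$.
- $q(sx)=sq(x)$ for $s>0$, by rescaling $\lambda$.
- $q$ is subadditive. Given $(\lambda_1,m_1)$ and $(\lambda_2,m_2)$, set $\lambda:=\lambda_1+\lambda_2$ and $m:=(\lambda_1m_1+\lambda_2m_2)/\lambda\in M$. Then $\lambda Lm=\lambda_1Lm_1+\lambda_2Lm_2$ and $\lambda f(m)\le\lambda_1f(m_1)+\lambda_2f(m_2)$.
- $q>-\infty$, because $0\le q(0)\le q(x)+q(-x)$.

By the Hahn-Banach theorem there is a linear functional $\ell=(j^*,y^*)$ on $Z\times\tilde Y$ with $\ell\le q$. Thus $\langle\ell,Lm\rangle\le q(Lm)\le f(m)$ on $M$, which is (8). □

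### 4.2 Continuity of the multipliers

We use the following consequence of Baire's theorem, proved as Lemma A.1: a linear functional on a Banach space is continuous if it is bounded above on a closed, convex, absorbing set.

**Proposition 4.3.** *In the situation of Proposition 4.2, any linear functionals that satisfy (8) are continuous: $j^*\in Z^*$ and $y^*\in\tilde Y^*$.*

*Proof.* **Step 1: $j^*$ on $Z$.** The choice $(z,u_{opt},y_{opt})$ in (8) gives

$$\langle j^*,z-z_{opt}\rangle\le j(z)-j(z_{opt})\qquad\forall z\in Z. \tag{9}$$

So $j^*\le1$ on the closed convex set $\{\zeta\in Z:j(z_{opt}+\zeta)\le j(z_{opt})+1\}$. This set is absorbing, because $j$ is finite and convex on each line. By Lemma A.1, $j^*$ is continuous.

**Step 2: $y^*$ on $Y_\infty$.** The choice $(\breve z,\breve u,\breve y+w)$ in (8) gives

$$\langle y^*,w\rangle\le j(\breve z)-j(z_{opt})\qquad\text{whenever }\|w\|_{Y_\infty}\le\tau. \tag{10}$$

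So $y^*|_{Y_\infty}$ is continuous.

**Step 3: $y^*\circ S$ on $U$.** Let $\mathcal V:=\{v\in U:Sv\in\mathcal Y\}$, which is closed and convex, and consider the convex set $D:=\mathcal V-\mathcal U_1$. For $v\in\mathcal V$ and $u\in\mathcal U_1$, the choice $(z_{opt},u,Sv)$ in (8) gives

$$\langle y^*,S(v-u)\rangle\le\langle j^*,Gu-z_{opt}\rangle.$$

By Step 1, the right hand side is bounded for $u\in\mathcal U_1$. Hence $y^*\circ S$ is bounded above on $D$.

The set $D$ is absorbing. Given $h\in U$, Lemma 4.1 yields $tSh=y-Su$ with $t>0$, $y\in\tilde{\mathcal Y}$ and $u\in\mathcal U_1$. Then $u+th\in\mathcal V$, so $th\in D$.

The set $D$ is closed. If $v_k-u_k\to d$ with $v_k\in\mathcal V$ and $u_k\in\mathcal U_1$, then by reflexivity a subsequence satisfies $u_k\rightharpoonup u\in\mathcal U_1$. Along it $v_k\rightharpoonup d+u\in\mathcal V$, so $d\in D$.

By Lemma A.1, $y^*\circ S$ is continuous. Together with Step 2 and Proposition 3.2(ii), this shows $y^*\in\tilde Y^*$. □

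### 4.3 The optimality system

The next statement is [10, Theorem 4.8]. It makes no density assumption on $U_\infty$.

**Theorem 4.4.** *Let Assumptions 2.3–2.5 hold. A point $z_{opt}\in Z$ minimizes (P) if and only if $z_{opt}\in\mathcal Z$ and there are $j^*\in Z^*$, $u^*\in U^*$, $y^*,a^*\in\tilde Y^*$ and $p\in R_\infty^*$ that satisfy (5)–(7) and*

$$j_y^*|_{\tilde Y}+y^*+a^*=0\quad\text{in }\tilde Y^*, \tag{11}$$

$$j_u^*+u^*-\tilde S^*a^*=0\quad\text{in }U^*, \tag{12}$$

$$\langle p,A_\infty y\rangle=\langle a^*,y\rangle\quad\forall y\in\operatorname{dom}A_\infty. \tag{13}$$

*In this case $p\in\operatorname{dom}A_\infty^*$, $A_\infty^*p=a^*|_{Y_\infty}$, and $\langle j_u^*+u^*,u\rangle=\langle p,Bu\rangle$ for all $u\in U_\infty$.*

*Proof.* Eliminating $a^*$ from (11) and (12) gives

$$\langle j^*,Gu\rangle+\langle y^*,Su\rangle+\langle u^*,u\rangle=0\qquad\forall u\in U. \tag{14}$$

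Let $z_{opt}$ be a minimizer. Take $j^*$ and $y^*$ from Propositions 4.2 and 4.3, and define $a^*\in\tilde Y^*$ by (11) and $u^*\in U^*$ by (12). Then (7) is (9). The choice $(z_{opt},u_{opt},y)$ in (8) gives (5). The choice $(z_{opt},u,y_{opt})$ gives (6), in view of (14).

The inverse $A_\infty^{-1}:\operatorname{ran}A_\infty\to Y_\infty$ is an everywhere defined closed operator between Banach spaces, so it is continuous. Hence $a^*\circ A_\infty^{-1}$ is continuous on $\operatorname{ran}A_\infty$. Any continuous linear extension $p$ of it to $R_\infty$ satisfies (13).

Conversely, suppose that $z_{opt}\in\mathcal Z$ and the system holds. For every feasible $Gu$, (7), (14), (5) and (6) give

$$j(Gu)-j(z_{opt})\ge\langle j^*,G(u-u_{opt})\rangle=-\langle y^*,Su-y_{opt}\rangle-\langle u^*,u-u_{opt}\rangle\ge0.$$

Finally, the assertions on $A_\infty^*$ restate (13). The last identity follows from (12), (1), and (13) with $y=Su$. □

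This completes the proof of Theorem 3.3 as well.

**Remark 4.5.** Coercivity of $j$ was not used. Moreover, both theorems remain true if $U$ and $Y$ are merely Banach spaces. Beyond completeness, reflexivity entered only through the closedness of $D$ in Step 3, and the usual open mapping iteration (cf. [7, 12]) can take its place.

Indeed, by Lemma A.1, $\overline D$ contains a ball $K$ centered at $0$. For $x_0\in K$ choose successively $d_n=v_n-u_n$ with $v_n\in\mathcal V$ and $u_n\in\mathcal U_1$ such that $x_n:=2(x_{n-1}-d_n)\in K$. Then $x_0/2=\sum_{n\ge1}2^{-n}d_n$. The series $\sum2^{-n}u_n$ converges absolutely, so $\sum2^{-n}v_n$ converges too. Their sums are limits of convex combinations, and therefore lie in $\mathcal U_1$ and $\mathcal V$, respectively. Thus $\frac12K\subset D$, and $y^*\circ S$ is bounded above on a ball.

## 5 Discussion

### 5.1 Relation to known results

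The proof in [10] works on $U\times Y_\infty$, and much of it is concerned with passing between this space and $U\times\tilde Y$. Its steps compare with ours as follows.

| Proof in [10] | Present proof |
|---|---|
| Transformation of (P), range and kernel of the adjoint transformation (Propositions 4.1–4.3) | Not needed |
| Three applications of the sum rule under a core condition (Proposition 4.4) | Lemma 4.1, Propositions 4.2 and 4.3, which cite no calculus rule |
| A separate chain rule for the state constraint (Lemma 4.5) | Not needed, since $y^*$ is constructed on $\tilde Y$ |
| Closed range theorem for an auxiliary unbounded operator (Lemma 4.6) | $p$ extends $a^*\circ A_\infty^{-1}$ |
| Back-transformation (Proposition 4.7) | Not needed |

Lemma 4.1 merges the decompositions used in Steps 2 and 3 of [10, Proposition 4.4]. Since $\tilde Y$ is a quotient of a Banach space, the lemma shows that the regularity condition of [7, 8] holds directly in $\tilde Y$. One could therefore also finish by quoting the general theory (see [2, Chapter 4], or [13] for cone constraints). That would leave the separation and category arguments inside the quoted theorem. Propositions 4.2 and 4.3 carry them out in full.

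The individual devices are known. Multiplier rules without topology under core conditions are classical, and [6] gives a recent account of the corresponding calculus. Obtaining multipliers from the sublinear form of the Hahn-Banach theorem is in the spirit of Simons [11]. The use of Baire's theorem to pass from a core condition to an interiority condition goes back to Rockafellar [8] in a reflexive setting, and to Robinson [7] and Ursescu [12] in general Banach spaces.

Estimate (10) is the familiar Slater bound. Let $Y_\infty=C(\overline\Omega)$ for a bounded domain $\Omega$, under the hypotheses of Theorem 3.3. Then $y^*|_{Y_\infty}$ is a Radon measure of total variation at most $(j(\breve z)-j(z_{opt}))/\tau$, and by Proposition 3.2(iii) this measure determines $y^*$. This recovers the representation by measures in [10].

### 5.2 Missing completeness

The following example shows that the continuity step cannot do without completeness of $U$. Let $U=U_\infty$ be $C[0,1]$ with the $L_2$-norm. Let $Y=R=L_2(0,1)$, and let $Y_\infty=R_\infty$ be $C[0,1]$ with the maximum norm. Let $A$ and $A_\infty$ be identities and $B=S$ the inclusion. Take

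$$j(u,y)=\int_0^1u\,dt,\qquad \mathcal U=\{\text{constant functions}\},\qquad\mathcal Y=\{y:y(t)\ge t\text{ a.e.}\}.$$

With $\breve z=(2,2)$ and $\tau=1$, all hypotheses of Theorem 3.3 hold, except that $U$ is not complete and hence not reflexive. The minimizer is $(1,1)$, and (8) holds with $j^*=j$ and $\langle y^*,y\rangle=-y(1)$.

However, the optimality system has no solution. Condition (6) forces $\langle u^*,1\rangle=0$, so (14) gives $\langle y^*,1\rangle=-1$. By Bernoulli's inequality, $1+(t^k-1)/k\in\tilde{\mathcal Y}$ for all $k\ge1$, so (5) gives $\langle y^*,t^k\rangle\le-1$. Since $\|t^k\|_{\tilde Y}\le\|t^k\|_{L_2}\to0$, the functional $y^*$ cannot be continuous.

## 6 Conclusion and Outlook

Schiela's optimality conditions follow from the single inequality (8). The inequality comes from the Hahn-Banach theorem, and under his hypotheses it forces its own multipliers to be continuous. The argument relies on convexity. For non-convex problems it could be applied to a linearization, but that reduction needs a separate justification, which we have not addressed.

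## A Tools from functional analysis

We have used the following textbook facts (cf. [3, Chapters 1–3]).

- *Hahn-Banach theorem.* Every real valued sublinear functional on a linear space dominates a linear functional. A continuous linear functional on a subspace of a normed space has a continuous linear extension to the whole space.
- *Baire's theorem.* If a Banach space is a countable union of closed sets, then one of them has an interior point.
- *Closed graph theorem.* An everywhere defined linear operator between Banach spaces is continuous if its graph is closed.
- *Weak convergence.* Closed convex sets in a normed space are weakly closed. Bounded sequences in a reflexive space have weakly convergent subsequences.

For a densely defined operator $T:X\supset\operatorname{dom}T\to W$ between normed spaces, the statement "$p\in\operatorname{dom}T^*$ and $T^*p=x^*$" means that $p\in W^*$, $x^*\in X^*$, and $\langle p,Tx\rangle=\langle x^*,x\rangle$ for all $x\in\operatorname{dom}T$. The subdifferential $\partial j(z_{opt})$ is the set of all $j^*\in Z^*$ that satisfy (9).

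The last tool is the standard fact that Banach spaces are barrelled.

**Lemma A.1.** *A closed, convex, absorbing subset $D$ of a Banach space $X$ contains a ball centered at $0$. Consequently, every linear functional that is bounded above on $D$ is continuous.*

*Proof.* Since $D$ is convex and absorbing, and in particular contains $0$, the closed, convex, symmetric set $C:=D\cap(-D)$ satisfies $X=\bigcup_{n\ge1}nC$. By Baire's theorem, $C$ contains a ball with some center $x$. By symmetry it contains the ball of the same radius around $-x$, and by convexity the one around $0$. A linear functional that is bounded above on this ball is bounded on it, and hence continuous. □
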